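# The Price of Privacy Against Coalitions in Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform auctions one ad slot to $t$ advertisers and sends each a signal about a sensitive database. We require the pooled signals of any $k$ advertisers to be $(\epsilon,\delta)$-differentially private, and ask what fraction of the full-information surplus the platform can collect.

For $k=1$, the constraint used in multi-receiver differentially private persuasion, privacy is free. With symmetric advertisers, signals that are individually independent of the database extract almost the entire surplus, in a strict equilibrium of the ordinary first-price or second-price auction. For every $t,k,\epsilon,\delta$, we determine the guaranteed fraction exactly under a regularity condition, and within a factor of two without it. Under perfect privacy the exact fraction tends to $1/\lfloor (k+1)^2/4\rfloor$ as $t\to\infty$. In general its reciprocal is
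$$\Theta\Big(1+\min\Big\{t,\ k^2,\ k\ln\Big(1+\frac1{e^\epsilon-1+k\delta}\Big)\Big\}\Big).$$
The main step shows that it suffices to make the order of the bids private: their numerical values can be chosen to leak nothing further and to form an equilibrium. We also attain the optimal rate with one bit per advertiser.

## 1 Introduction

An advertising platform knows which advertiser values a user's attention most, and it would like its auction to reflect this. It also owes its users privacy. Pan, Wu, Xu and Zheng [18] model this conflict as Bayesian persuasion [12] under differential privacy [6, 7]. Their multi-receiver program allows correlated signals and imposes privacy on each signal separately. Ad auctions are their leading example, but their receivers do not compete: a receiver's payoff depends only on the state and on its own action.

Competition changes what the constraint means. An auction compares bids, and the comparison of two signals can depend on the data even when neither signal does. This suggests two questions. *How much of the value of targeting survives when each advertiser's signal is private? How much survives when privacy must also hold against any $k$ advertisers who pool their signals?*

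### 1.1 Outline of Main Results

The first result is the exact tradeoff (Theorem 3.2). In regular markets, which include symmetric ones, the fraction of the surplus that the platform can guarantee is the value $w$ of a small linear program. This value is $1$ when $k=1$, even for $\epsilon=\delta=0$. Under perfect privacy with many advertisers it is $\frac12,\frac14,\frac16,\frac19$ for $k=2,3,4,5$.

The second result gives $w$ up to absolute constants for all parameters (Theorem 3.5). For pure privacy with $\epsilon\le\frac12$,
$$w=\Theta\Big(\frac1t+\frac1{k^2}+\frac1{k\ln(1/\epsilon)}\Big).$$
Thus the coalition size matters polynomially, while $\epsilon$ matters only logarithmically. The loss already occurs with i.i.d. data.

The third result is the characterization behind the exact tradeoff (Theorem 4.1). It reduces private signaling in an auction to choosing a random ranking whose restriction to every $k$ advertisers is private.

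That reduction uses real-valued signals of unbounded precision. The last result obtains $\Omega(w)$ of the surplus in every market with an explicit scheme that sends each advertiser one bit (Theorem 5.2).

### 1.2 Related Work

Schmutte and Yoder [19] study information design under differential privacy with aligned interests, and Pan et al. [18] with misaligned interests. Neither has competing receivers. Haghtalab, Qiao and Yang [10] study leaks between receivers, but their concern is obedience rather than privacy.

Public signaling in auctions was studied by Emek et al. [8]. Unrestricted private signals can extract nearly full surplus, as shown by Bergemann, Brooks and Morris [4] for first-price auctions and by Badanidiyuru, Bhawalkar and Xu [3] for second-price auctions. Liu, Tang, Wang and Zhang [17] obtain full extraction with signals independent of *one another*, in the sense of [11]. Our case $k=1$ has signals independent of the *state*.

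Combining individually uninformative signals is a known idea in mechanism design. Zhu [22] uses it to recover the state from agents' reports; see also Krähmer [14]. Kuwahara and Mikami [15] use a public signal that is independent of each buyer's value, a constraint related to that of Strack and Yang [20]. In [14, 15, 22] the mechanism is designed to decode the reports. Here the highest score wins, and this restriction produces the dependence on $k$. We know of no earlier bounds for intermediate coalition sizes.

We use the order-statistics-indistinguishable distributions of Gravin, Sun and Tang [9]. We make their approximate guarantee exact by a Hoeffding-type decomposition, in the spirit of the repair of almost $k$-wise independence in [2]. Our estimates follow the moment-matching and extremal-polynomial method used for approximate inclusion–exclusion [16], bounded indistinguishability [5] and support estimation [21].

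## 2 Model and Preliminaries

### 2.1 Basic Setting

A *market* consists of a prior $\mu$ on databases $\theta\in\{0,1\}^n$ and values $u_i(\theta)\ge0$ for advertisers $i\in[t]$, where $t\ge2$. Write $\bar u_i=\mathbb E u_i$ and $W=\mathbb E\max_i u_i$, and assume $W>0$. Only the platform observes $\theta$.

Before observing $\theta$, the platform chooses which advertisers to admit, weights $p_i>0$, and a reserve score. A bid $b_i\ge0$ has score $b_i/p_i$. The highest score wins if it meets the reserve, with uniform tie-breaking. Under the first-price rule the winner pays its bid. Under the second-price rule it pays $p_i$ times the larger of the reserve and the best rival score. All results hold for either rule. An auction is *standard* if everyone is admitted, the weights are equal, and the reserve is zero.

### 2.2 Privacy Constraints on Coalitions

Fix $1\le k\le t$, $\epsilon\ge0$ and $0\le\delta\le1$. Laws $P,Q$ are *close* if $P(B)\le e^\epsilon Q(B)+\delta$ and $Q(B)\le e^\epsilon P(B)+\delta$ for every event $B$. Closeness survives post-processing and mixing of close pairs. In particular, any two mixtures of pairwise close laws are close.

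**Definition 2.1.** A signaling scheme maps $\theta$ to a random vector $(s_1,\dots,s_t)\in\mathbb R^t$, and advertiser $i$ sees $s_i$. The scheme is *$k$-private* if, for every $C\subseteq[t]$ with $|C|\le k$, the laws of $s_C$ at any two databases differing in one bit are close.

The case $k=1$ is the constraint in [18, Section 5]. Coalitions enter only through this definition, and bidding is noncooperative. As in [18], privacy concerns the signals. It does not cover what an advertiser later infers from winning.

### 2.3 Sender's Objective

Let $\mathrm{REV}$ be the supremum of expected revenue over auctions, $k$-private schemes and Bayes–Nash equilibria. An equilibrium is *strict* if each prescribed bid is the unique best response. Bidding zero is safe, so equilibrium revenue never exceeds welfare. A posted price to one advertiser gives
$$\mathrm{REV}\ge\max_i\bar u_i\ge W/t.\tag{1}$$

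A *target rule* picks a random advertiser $J$ as a function of $\theta$. Its *range* is $S=\{i:\Pr[J=i]>0\}$, and we let $J\in S$ also on databases of prior probability zero. The rule is *selective* if $\mathbb E[u_i\mid J=i]>\bar u_i$ for all $i\in S$. This forces $|S|\ge2$.

**Definition 2.2.** A market is *regular* if some selective rule has $\mathbb E u_J=W$. It is *symmetric* if the values are exchangeable and not almost surely all equal.

Symmetric markets are regular, since $J$ can be uniform among the advertisers of highest value. Other markets lose at most a factor of two.

**Lemma 2.3.** *Either $\max_i\bar u_i\ge W/2$, or some selective rule has $\mathbb E u_J\ge W/2$.*

*Proof.* Suppose $M=\max_i\bar u_i<W/2$. Let $I$ maximize $u_i-\bar u_i$, and put $g_i=\mathbb E[(u_i-\bar u_i)^+\mathbf 1_{I=i}]$. Then $G=\sum_i g_i\ge W-M>W/2>M$. Take $J=I$ if $u_I>\bar u_I$, and otherwise take $J=i$ with probability $g_i/G$. The range is $\{i:g_i>0\}$, and on it
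$$\mathbb E[(u_i-\bar u_i)\mathbf 1_{J=i}]\ge g_i-Mg_i/G>0.$$
Finally, $\mathbb E u_J\ge G$. ∎

## 3 Privacy–Revenue Tradeoffs

Appendix A proves the results of this section using Sections 4 and 5, which do not depend on it.

### 3.1 Warm-up: Two Advertisers

**Example 3.1.** Let $\theta$ be one uniform bit, with $u_1=\theta$ and $u_2=1-\theta$. Fix $N\ge3$ and draw $s_1$ uniformly from $\mathbb Z_N$. Set $s_2=s_1-1$ if $\theta=1$ and $s_2=s_1+1$ otherwise. Each signal is independent of $\theta$. In a standard second-price auction, let signal $s$ lead to the bid $b_s$, where
$$b_0=0,\qquad 1-1/N<b_1<\dots<b_{N-1}<1.$$

An advertiser with signal $s$ has value $1$ if its rival holds $s-1$ and value $0$ if its rival holds $s+1$. The two cases are equally likely. If $s\ne0$, it wins whenever its value is $1$ and pays nothing otherwise, which is optimal. If $s=0$, it can gain $1-b_{N-1}$ in the first case only by losing the larger amount $b_1$ in the second. So these bids form an equilibrium.

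Revenue is at least $1-3/N$. If the *pair* of signals had to be independent of $\theta$, revenue would be at most $1/2$.

### 3.2 The Exact Guarantee

Suppose that a target advertiser is ranked below exactly $R$ rivals, where $R$ has law $r$ on $\{0,\dots,t-1\}$. The probability that it is below exactly $a$ of $k-1$ distinct random rivals is
$$h_a=\sum_R r_R\,\frac{\binom Ra\binom{t-1-R}{k-1-a}}{\binom{t-1}{k-1}},\qquad 0\le a\le k-1.$$
Define
$$w=\max\Big\{r_0:\ \sum_{a,a'}(h_a-e^\epsilon h_{a'})^+\le(k-1)\delta\Big\}.\tag{2}$$
This is a linear program with $O(t+k^2)$ variables. Uniform $r$ gives uniform $h$, so $w\ge1/t$.

**Theorem 3.2.** *For all $t,k,\epsilon,\delta$:*

- *Every regular market has $\mathrm{REV}\ge wW$. In symmetric markets, standard auctions suffice.*
- *Every market has $\mathrm{REV}\ge wW/2$.*
- *In some symmetric market with $n<2t$, welfare is at most $wW$ for every auction, every $k$-private scheme and every strategy profile.*

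**Corollary 3.3.** *In a regular market, for every $\eta>0$, signals that are individually independent of $\theta$ yield revenue at least $(1-\eta)W$ in a strict equilibrium. In a symmetric market the auction can be standard.*

With many advertisers, the guarantee under perfect privacy has a closed form.

**Proposition 3.4.** *If $\epsilon=\delta=0$, then $w\ge1/\lfloor(k+1)^2/4\rfloor$. For fixed $k$, $w$ converges to this bound as $t\to\infty$.*

### 3.3 Revenue Gaps

Put
$$\kappa=e^\epsilon-1+k\delta,\qquad \Lambda=\ln(1+1/\kappa),\qquad D=\max\{1,\min\{t,k^2,k\Lambda\}\},$$
with $\Lambda=\infty$ when $\kappa=0$.

**Theorem 3.5.** *For all $t,k,\epsilon,\delta$,*
$$\frac1{480D}\le w\le\frac{20}D.$$

The constants are not optimized. For an illustration, let $t\ge k^2$. Perfect privacy guarantees a fraction $\Theta(1/k^2)$. Allowing either $\epsilon=k^{-100}$ or $\delta=k^{-100}$ raises this to $\Theta(1/(k\log k))$.

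The loss also occurs in a simple market where each advertiser cares about one bit.

**Proposition 3.6.** *Let $n=t$, let the bits be i.i.d. Bernoulli$(1/t)$, and let $u_i=\theta_i$. Then $\mathrm{REV}/W=\Theta(1/D)$.*

## 4 Characterization of Private Signaling in Auctions

A *ranking scheme* on $S\subseteq[t]$ maps $\theta$ to a random linear order $\sigma$ of $S$. It is $k$-private if the induced orders $\sigma|_C$, for $|C|\le k$, satisfy the condition of Definition 2.1. Let $x_i$ indicate that $i$ is ranked first.

**Theorem 4.1.**

(a) *Any auction, $k$-private signaling scheme and strategy profile induce a $k$-private ranking scheme on $[t]$ that ranks the winner first whenever there is a sale.*

(b) *Suppose that a $k$-private ranking scheme on $S$ has $\operatorname{Cov}(u_i,x_i)>0$ for all $i\in S$. For every $\eta>0$ there are an auction with zero reserve, a $k$-private signaling scheme and a strict equilibrium with revenue at least $(1-\eta)\sum_i\mathbb E[u_ix_i]$. If $S=[t]$ and $\mathbb E[u_i\mid x_i=1]$ does not depend on $i$, the auction can be standard.*

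Part (a) is post-processing. Part (b) faces two obstacles: numerical bids may reveal more than their order, and advertisers may prefer other bids. The next lemma removes the first.

**Lemma 4.2.** *For finite $S$ and $\eta>0$, there are an integer $N$ and laws $Q_\sigma$ on vectors $y\in\{0,\dots,N-1\}^S$ with distinct coordinates such that:*

- *under $Q_\sigma$, the coordinates are ordered according to $\sigma$ with probability at least $1-\eta$;*
- *for every $C\subseteq S$, the law of $y_C$ depends only on $\sigma|_C$.*

For the second obstacle, we shift and rescale all coordinates by common random amounts. An advertiser then does not know how far apart the bids are. A deviation can be finely tuned at only one scale. At every finer scale it means always winning or always losing, and both are unprofitable.

**Lemma 4.3.** *Let $|S|\ge2$, and let $y\in\{0,\dots,N-1\}^S$ have distinct coordinates and be jointly distributed with $\theta$. Let $x_i$ indicate that $y_i$ is largest. Suppose that the weights satisfy*
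$$\mathbb E[(u_i-p_i)x_i]>0>\mathbb E[(u_i-p_i)(1-x_i)]\qquad(i\in S).\tag{3}$$
*For all sufficiently small $\beta>0$, there are a random pair $(Z,\ell)$, independent of $(\theta,y)$, and an increasing bijection $\phi:\mathbb R\to(1-\beta,1)$ with the following property. With signals $s_i=Z+N^{-\ell}y_i$, the bids $p_i\phi(s_i)$ form a strict equilibrium of the zero-reserve auction on $S$, under both payment rules.*

The proofs are in Appendix B. They use privacy only through post-processing, so Theorem 4.1 also holds for Rényi differential privacy.

## 5 Algorithmics of Private Signaling in Auctions

The construction above needs real signals and an enormous $N$. Up to a constant factor, a buy-or-pass recommendation is enough. Proofs for this section are in Appendix C.

A *bit scheme* is specified by a law of $(\xi,q)\in\{0,1\}\times[0,1]$. Given a target, it draws $(\xi,q)$, sends $\xi$ to the target, and sends independent Bernoulli$(q)$ bits to everyone else. We use the equal mixture of three components.

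1. Set $(\xi,q)=(1,1)$.
2. Set $q=j/k$ with probability proportional to $2^{-j}$, for $0\le j\le k$, and draw $\xi\sim\text{Bernoulli}(q)$.
3. Use the *informative component* defined next.

If $\kappa\ge1$, the informative component has $q=0$ and $\Pr[\xi=1]=\min\{1,\kappa/(12k)\}$. If $\kappa<1$, put
$$m=\min\{k,\lceil\Lambda\rceil\},\quad \alpha=\frac m{20k},\quad c=\frac1{40km},\quad q_l=\alpha\sin^2\frac{l\pi}{4m}\quad(0\le l\le2m).$$
For odd $l$, give $(0,q_l)$ mass $c(1-q_l)/q_l$. For even $l$, give $(1,q_l)$ mass $c$, halved when $l\in\{0,2m\}$. In both cases the informative component has $q\le1/2$.

**Lemma 5.1.** *This is a probability law. On any $k$ advertisers, the laws of the bits under any two targets are close. Moreover,*
$$\omega:=\Pr[\xi=1,\ q=0]\ge\frac1{480\max\{1,\min\{k^2,k\Lambda\}\}}.$$

On the event defining $\omega$, the target alone is told to buy.

**Theorem 5.2.** *Every market has an auction, a $k$-private scheme sending at most one bit to each advertiser, and an exact equilibrium with revenue at least $W/(3840D)$.*

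Given the target, the scheme makes one draw from a law with $O(k)$ atoms and flips at most $t-1$ coins. Its privacy guarantee holds between any two databases, adjacent or not.

## 6 Conclusion

In a regular market, privacy for each advertiser separately places no limit on targeting, because the auction recovers the target from the signals. Privacy against coalitions does impose a limit, and the worst-case loss factor is $\Theta(D)$. We have not determined the exact guarantee for non-regular markets, which lies in $[w/2,w]$. Our positive results use the platform's preferred equilibrium, and the corresponding question for the worst equilibrium remains open.

## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.2 and Corollary 3.3

Given $r$, let $\rho_j$ be the law that ranks $j$ below $R\sim r$ rivals and orders the rivals uniformly.

**Lemma A.1.** *The law $r$ is feasible in (2) if and only if the restrictions of $\rho_1,\dots,\rho_t$ to each $k$-set are pairwise close.*

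*Proof.* Both conditions are vacuous for $k=1$. Let $|C|=k\ge2$. For $j\in C$, an order of $C$ with $a$ members above $j$ has probability $h_a/(k-1)!$ under $\rho_j$. For distinct $j,j'\in C$, each pair of distinct positions is realized by $(k-2)!$ orders. Hence
$$\max_B\big(\rho_j(B)-e^\epsilon\rho_{j'}(B)\big)=\frac1{k-1}\sum_{a,a'}(h_a-e^\epsilon h_{a'})^+,$$
where $B$ ranges over sets of orders of $C$, and the terms with $a=a'$ vanish. For $j\notin C$ the restriction is uniform. This is the average of the restrictions for the targets in $C$, so it adds no constraint. ∎

**Lower bounds.** Let $J$ be selective with range $S$, and let $r$ be optimal. Draw a ranking from $\rho_J$ and restrict it to $S$. By Lemma A.1 this scheme is $k$-private. The target is first with some probability $f\ge w$, and each other member of $S$ is first with probability $f'=(1-f)/(|S|-1)$.

If $f>1/|S|$, then
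$$\operatorname{Cov}(u_i,x_i)=(f-f')\operatorname{Cov}(u_i,\mathbf 1_{J=i})>0,$$
and Theorem 4.1(b) gives $\mathrm{REV}\ge w\,\mathbb E u_J$. Otherwise
$$w\,\mathbb E u_J\le\frac1{|S|}\sum_{i\in S}\bar u_i\le\max_i\bar u_i,$$
and (1) gives the same bound. Definition 2.2 and Lemma 2.3 now give both lower bounds.

In a symmetric market, take $J$ uniform among the maximizers. Then $S=[t]$, and $\mathbb E[u_i\mid x_i=1]$ does not depend on $i$, so the first case uses a standard auction. In the second case, send no information and let everyone bid $\bar u_1$ in a standard auction. For $k=1$ we have $f=w=1$, which proves Corollary 3.3.

**Upper bound.** Let $d=\lceil\log_2t\rceil$. Identify the advertisers with $t$ elements of $\mathbb F_2^d$, and index the database bits by the nonzero $g\in\mathbb F_2^d$. Let $J(\theta)=\sum_g\theta_g\,g$ be the Hamming syndrome. Take $\mu$ uniform on the databases whose syndrome is an advertiser, and set $u_i=\mathbf 1_{J=i}$. All fibers of $J$ have equal size, so this market is symmetric and $W=1$.

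Take the ranking scheme from Theorem 4.1(a), and let $\tau_j$ be its average over the fiber $J=j$. Flipping bit $j+j'$ is a bijection between the fibers of $j$ and $j'$. So the $\tau_j$ have pairwise close restrictions to every $k$-set.

Now average over all relabelings of the advertisers. This preserves closeness and the average probability that the target is first, and it produces laws of the form $\rho_j$. By Lemma A.1 that probability is at most $w$, and it bounds the welfare. ∎

### A.2 Proof of Proposition 3.4

We use the Radau and Lobatto quadrature rules [1, 25.4.31–32]. They give a probability measure $\lambda$ on $[0,1]$ with the same first $k-1$ moments as the uniform law.

- For $k=2m+1$, it is supported on $0$ and $m$ interior nodes, and $\lambda(\{0\})=1/(m+1)^2$.
- For $k=2m+2$, it is supported on $0$, $1$ and $m$ interior nodes, and $\lambda(\{0\})=1/((m+1)(m+2))$.

In both cases $\lambda(\{0\})=1/\lfloor(k+1)^2/4\rfloor$.

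Draw $q\sim\lambda$ and $R\sim\text{Bin}(t-1,q)$. Then $h_a=\mathbb E\binom{k-1}aq^a(1-q)^{k-1-a}=1/k$. So $r$ is feasible, and $r_0\ge\lambda(\{0\})$.

Conversely, take optimal solutions along a subsequence on which $w$ tends to its upper limit and $R/(t-1)$ converges in law to some $q$. Then $\Pr[q=0]\ge\limsup w$. Feasibility forces $h$ to be uniform, and hypergeometric probabilities converge uniformly to binomial ones. Hence $q$ has the first $k-1$ moments of the uniform law.

Let $F(z)=\prod_i(1-z/z_i)^2$ over the interior nodes $z_i$, multiplied by $1-z$ if $k$ is even. This polynomial has degree $k-1$ and is nonnegative on $[0,1]$. Therefore
$$\Pr[q=0]\le\mathbb E F(q)=\int F\,d\lambda=\lambda(\{0\}).\qquad∎$$

### A.3 Proof of Theorem 3.5

For the lower bound, rank the advertisers by their bits in Lemma 5.1, breaking ties uniformly. This gives laws of the form $\rho_j$ with $r_0\ge\omega$. Their restrictions are post-processings of the bits, so $r$ is feasible by Lemma A.1. Hence $w\ge\max\{\omega,1/t\}\ge1/(480D)$.

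For the upper bound, fix one index in the constraint of (2) and average over the other. This gives
$$h_a\le e^\epsilon/k+\delta,\qquad 1/k\le e^\epsilon h_a+\delta\qquad(0\le a<k).\tag{4}$$
It remains to prove the following lemma.

**Lemma A.2.** *Every $r$ satisfying (4) has $r_0\le20/D$.*

*Proof.* Condition (4) implies $|h_a-1/k|\le\kappa/k$. We may assume $D>1$, so $D=\min\{t,k^2,k\Lambda\}$. Put $m=\lfloor D/(8k)\rfloor$. If $m=0$, then $\kappa\le1/\Lambda$ gives
$$r_0\le h_0\le(1+\kappa)/k\le9/D.$$
Assume from now on that $m\ge1$. Note that $m\le\min\{k,\,t/k,\,\Lambda\}/8$.

*Step 1: functions that a coalition can estimate.* Write $\langle F\rangle$ for the average of $F(R)$ over $R\in\{0,\dots,t-1\}$. Call $F$ *observable* if it is the probability, given $R$, that a randomized test accepts after comparing the target with $k-1$ distinct random rivals. Such an $F$ is a nonnegative combination of the hypergeometric probabilities defining $h$. Since uniform $R$ gives $h_a=1/k$,
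$$|\mathbb E_rF-\langle F\rangle|\le\kappa\langle F\rangle.\tag{5}$$

Set $b=k-1-2m$ and $M=t-1-b$, so that $b+1\ge k/2$ and $M\ge k$. Define
$$A(R)=\binom{t-1-R}b\Big/\binom{t-1}b,\qquad B_a(R)=\binom Ra\Big/\binom Ma.$$
Then $AB_a$ is the probability that $b$ random rivals are below the target and $a$ further rivals are above it. In particular,
$$\langle AB_a\rangle=\frac{b!\,a!}{(b+a+1)!}.\tag{6}$$
The product $AB_aB_{a'}$ describes the same test with two independent subsets of the $M$ remaining rivals. It is therefore observable for $a,a'\le m$. It equals the expectation of $AB_v$, where $v$ is the size of the union of the two subsets.

*Step 2: a polynomial peaked at zero.* The Hahn polynomials with parameters $(0,b,M)$ are
$$H_j=\sum_{a=0}^j(-1)^a\binom ja\binom{j+b+a}aB_a.$$
They satisfy $H_j(0)=1$, and their orthogonality relation [13, §9.5] reads
$$\langle AH_jH_l\rangle=\frac{\mathbf 1_{j=l}}{d_j},\qquad d_j=(2j+b+1)\prod_{i=1}^j\frac{t-b-i}{t+i}.$$
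For $j\le m$ each factor in the product is at least $1-k/t$, so the product is at least $1-mk/t\ge1/2$.

Let $P=\sum_{j\le m}d_jH_j\big/\sum_{j\le m}d_j$. Then $A(0)P(0)^2=1$ and
$$\langle AP^2\rangle=\frac1{\sum_{j\le m}d_j}\le\frac2{(m+1)(k-m)}\le\frac{19}D.$$
Define $\bar H_j$ and $\bar P$ by dropping the signs $(-1)^a$. Expanding $AP^2$ and applying (5) to each term gives
$$r_0\le\mathbb E_r[AP^2]\le\frac{19}D+\kappa\langle A\bar P^2\rangle.\tag{7}$$

*Step 3: the error term.* Let $1\le a\le m$, and let $O$ be the size of the intersection of two independent uniform $a$-subsets of an $M$-set. By (6), $\langle AB_{v-1}\rangle/\langle AB_v\rangle=(b+v+1)/v\le k/a$ for $a<v\le2a$. Also $\Pr[O=o]\le\binom ao(a/M)^o$. Hence
$$\langle AB_a^2\rangle\le\langle AB_{2a}\rangle\,\mathbb E(k/a)^O\le\langle AB_{2a}\rangle(1+k/M)^a\le8^a(a!)^2(2/k)^{2a+1}.$$
The final bound also holds for $a=0$.

Use the seminorm $\|F\|=\langle AF^2\rangle^{1/2}$. Since $\binom{j+b+a}a\le k^a/a!$ for $a\le j\le m$, and $\sqrt{32}<6$,
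$$\|\bar H_j\|\le\sqrt{2/k}\,\sum_a\binom ja6^a=7^j\sqrt{2/k}.$$
Thus $\langle A\bar P^2\rangle\le2\cdot49^m/k$.

If $\kappa=0$, the last term of (7) vanishes. Otherwise $\Lambda\ge8m\ge8$, so $\kappa\le2e^{-\Lambda}$ and $49^m\le e^{\Lambda/2}$. That term is then at most $4e^{-\Lambda/2}/k\le1/(k\Lambda)\le1/D$. ∎

### A.4 Proof of Proposition 3.6

The market is symmetric, so Theorems 3.2 and 3.5 give the lower bound.

For the upper bound, take the ranking from Theorem 4.1(a), an independent uniform advertiser $I$, and $k-1$ random rivals of $I$. Let $h^v$ be the law of the position of $I$ in this group, given $\theta_I=v$. The bits are independent, so privacy makes $h^0$ and $h^1$ close. The unconditional position is uniform, and its law is a mixture of $h^0$ and $h^1$. Therefore $h^1$ satisfies (4).

Apply Lemma A.2 to the rank of $I$ given $\theta_I=1$. Welfare is at most
$$\sum_i\Pr[i\text{ is first},\ \theta_i=1]=\Pr[I\text{ is first}\mid\theta_I=1]\le20/D,$$
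while $W\ge1-1/e$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.2

Let $S=[s]$. By [9, Lemma 2.4], for every $\gamma>0$ there are bounded random positive integers $z_1<\dots<z_s$ such that, for any index sets $I,I'$ of equal size, the laws of $z_I$ and $z_{I'}$ are within total variation distance $\gamma$.

Let $P_\sigma$ be the law obtained by assigning these integers according to $\sigma$, with the largest going to the first-ranked advertiser. If $\sigma|_B=\sigma'|_B$, then the $B$-marginals of $P_\sigma$ and $P_{\sigma'}$ are within $2\gamma$ in $\ell_1$.

Let $E_i$ push a signed measure forward under the map that overwrites coordinate $i$ with $-i$. These operators commute and have $\ell_1$ norm at most one. Put
$$T_B=\prod_{i\in B}(\mathrm{Id}-E_i)\prod_{i\notin B}E_i.$$
They have three properties.

- $\sum_BT_B=\mathrm{Id}$.
- $\|T_BP\|_1$ is at most $2^{|B|}$ times the $\ell_1$ norm of the $B$-marginal of $P$.
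- The $C$-marginal of $T_BP$ is zero unless $B\subseteq C$, because $E_i$ does not change that marginal when $i\notin C$.

Let $\bar P_{\sigma,B}$ be the average of $P_{\sigma'}$ over all $\sigma'$ with $\sigma'|_B=\sigma|_B$, and set
$$\tilde P_\sigma=\sum_BT_B\bar P_{\sigma,B}.$$
By the third property, $\tilde P_\sigma$ has total mass one and its $C$-marginal depends only on $\sigma|_C$. By the first two, $\|\tilde P_\sigma-P_\sigma\|_1\le2\cdot3^s\gamma$.

To restore positivity, let $\nu=\sum_\sigma|\tilde P_\sigma-P_\sigma|$. Choose $\gamma$ with $2\cdot3^ss!\,\gamma\le\eta$, so that $\|\nu\|_1\le\eta$. Define
$$Q_\sigma=\frac{\tilde P_\sigma+\nu}{1+\|\nu\|_1}\ \ge\ \frac{P_\sigma}{1+\eta}.$$
This is a probability law. The inequality gives the first claim, and the second holds because $\nu$ does not depend on $\sigma$. The supports are finite and consist of integer vectors with distinct coordinates. A common translation puts them in $\{0,\dots,N-1\}^S$. ∎

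### B.2 Proof of Lemma 4.3

Divide advertiser $i$'s payoff by $p_i$, and write $\tilde u_i=u_i/p_i$. Choose $U\ge1$ bounding every $\tilde u_i$. By (3), there is $c>0$ with
$$\mathbb E[(\tilde u_i-1)x_i]\ge2c,\qquad\mathbb E[(\tilde u_i-1)(1-x_i)]\le-2c\qquad(i\in S).$$

Take $\beta<\min\{1/2,\ c/(N+4U+5)\}$. Let $Z$ have density proportional to $e^{-\beta|z|/N}$. Independently, let $\Pr[\ell=j]=\beta(1-\beta)^j$ for $j\ge0$. Set $\phi(s)=1-\beta/(1+e^s)$, which is $\beta$-Lipschitz.

Fix $i$ and a signal $s_i=s$. Since $0\le N^{-\ell}y_i<N$, the posterior law of $(\theta,y,\ell)$ has density in $[e^{-\beta},e^\beta]\subseteq[1-2\beta,1+2\beta]$ with respect to its prior law. Given these variables, rival $j$ has signal $s+N^{-\ell}(y_j-y_i)$.

A score above $1$ is no better than the score $1$, and every score at most $1-\beta$ always loses. So it suffices to consider the scores $\phi(s+\Delta)$ with $\Delta\in[-\infty,\infty]\setminus\{0\}$. Let $L$ be the least integer $j\ge0$ with $N^{-j}\le|\Delta|$, and put $Q=(1-\beta)^L$. We split the expected gain from the deviation into three parts.

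*Scales $\ell<L$.* All gaps between signals exceed $|\Delta|$, so the winner is unchanged. The payment falls by at most $\beta|\Delta|$. These scales exist only if $L\ge1$, and then $|\Delta|<N^{1-L}\le NQ$ because $N\ge2$. They contribute at most $\beta NQ$.

*Scale $\ell=L$.* Its posterior probability is at most $2\beta Q$, and the gain is at most $U+1$. It contributes at most $2\beta(U+1)Q$.

*Scales $\ell>L$.* All gaps are at most $(N-1)N^{-\ell}<|\Delta|$. The deviator therefore always wins if $\Delta>0$ and always loses if $\Delta<0$. All normalized prices lie in $[1-\beta,1]$. So the gain is at most $(\tilde u_i-1)(1-x_i)+\beta$ in the first case and $-(\tilde u_i-1)x_i$ in the second.

Each of these two bounds has absolute value at most $U+1$. Under the prior, each is independent of $\ell$ and has mean at most $-2c+\beta$. These scales thus contribute at most
$$(1-\beta)Q\,\big(-2c+\beta+2\beta(U+1)\big).$$

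The total gain is at most $Q\,\big(-c+\beta(N+4U+5)\big)<0$. ∎

### B.3 Proof of Theorem 4.1

(a) Order the advertisers by score, giving excluded advertisers the score $-1$ and breaking ties by independent uniform numbers. The order induced on $C$ is a randomized function of $s_C$.

(b) Positive covariance implies $|S|\ge2$ and $V_i:=\mathbb E[u_i\mid x_i=1]>\bar u_i$. Choose $p_i$ strictly between $\max\{\bar u_i,(1-\eta/3)V_i\}$ and $V_i$. If the $V_i$ are equal, choose equal weights. Then $\mathbb E[(u_i-p_i)x_i]>0$ and $\mathbb E[u_i-p_i]<0$, which gives (3) for the ranking $\sigma$.

Draw $y\sim Q_\sigma$ from Lemma 4.2. Take the error at most $\eta/3$, and small enough that the strict inequalities (3) hold for $y$. Apply Lemma 4.3 with $\beta\le\eta/3$, and send excluded advertisers a constant signal.

For every $C\subseteq S$, the law of $y_C$ is a post-processing of that of $\sigma|_C$, and $s_C$ is a post-processing of $y_C$. So the scheme is $k$-private. Advertiser $i$ wins with probability at least $(1-\eta/3)\mathbb E x_i$, and then pays at least $(1-\beta)p_i$. Revenue is therefore at least
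$$(1-\eta/3)^3\sum_iV_i\,\mathbb E x_i\ge(1-\eta)\sum_i\mathbb E[u_ix_i].\qquad∎$$

## C Missing Proofs in Section 5

### C.1 Proof of Lemma 5.1

Components 1 and 2 do not depend on the target. We have $\Pr[\text{Bin}(k,j/k)=j]\ge e^{-j}$, since $\binom kj(j/k)^j\ge1$ and $(1-j/k)^{k-j}\ge e^{-j}$. So component 2 gives each pattern with $j$ ones on a $k$-set an overall probability of at least
$$\frac13\cdot\frac{2^{-j-1}e^{-j}}{\binom kj}\ge\frac{6^{-j-1}}{\binom kj}.\tag{8}$$

**Case $\kappa\ge1$.** Changing the target moves mass at most $\kappa/(36k)$ from one pattern to another, each having at most one $1$. By (8), both patterns always have probability at least $1/(36k)$. The laws are close because
$$\frac{\kappa}{36k}-\frac{e^\epsilon-1}{36k}\le\delta.$$
Since $\kappa\ge1/(2\Lambda)$, we get $\omega\ge\min\{1/3,\,1/(72k\Lambda)\}$.

**Case $\kappa<1$.** Let $\lambda_{\rm odd}$ put unit mass at each $q_l$ with $l$ odd. Let $\lambda_{\rm even}$ do the same for even $l$, with half mass at the two endpoints. Each has total mass $m$. Up to scaling, they are the Gauss and Lobatto rules for the Chebyshev weight, so they agree on polynomials of degree below $2m$. Explicitly, with $q=\alpha(1-\cos\varphi)/2$, both annihilate $\cos j\varphi$ for $0<j<2m$.

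The logarithmic derivative of the $m$-th Chebyshev polynomial at $1$ equals $m^2$. This gives $\sum_{l\text{ odd}}1/q_l=2m^2/\alpha=1/c$. We may therefore define a *reference component*: choose $q=q_l$ with probability $c/q_l$ for odd $l$, and draw $\xi\sim\text{Bernoulli}(q)$. Its bits do not depend on the target.

On the event $\xi=1$, the reference component gives $q$ the measure $c\lambda_{\rm odd}$. The informative component replaces this measure by $c\lambda_{\rm even}$ and changes nothing else. So it is a probability law. Since $\Lambda>\ln2$, we have $m\le\min\{k,2\Lambda\}$, and
$$\omega\ge\frac c6=\frac1{240km}\ge\frac1{480\min\{k^2,k\Lambda\}}.$$

It remains to prove closeness. Write $\mathcal LF=\int F\,d(\lambda_{\rm even}-\lambda_{\rm odd})$ and $b_{v,j}(q)=\binom vjq^j(1-q)^{v-j}$. Fix a $k$-set and a pattern on it with $j$ ones. The replacement changes the overall probability of the pattern by

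- $\frac c3\,\mathcal Lb_{k,j}\big/\binom kj$, if the target is outside the set;
- $\frac c3\,\mathcal Lb_{k-1,j-1}\big/\binom{k-1}{j-1}$, if the target is inside and has bit $1$;
- zero, if the target is inside and has bit $0$.

If $m=k$, all these changes vanish. Otherwise $m=\lceil\Lambda\rceil$, so $e^{-m}\le\kappa$.

Differentiate the identity $\sum_jb_{v,j}(q)z^j=(1-q+qz)^v$ with respect to $q$, and bound the coefficients of $z^j$ in absolute value. For $v\le k$ and $q\in[0,\alpha]$ this gives
$$\sum_j6^j\,\big|b_{v,j}^{(2m)}(q)\big|\le(7k)^{2m}e^{5k\alpha}.$$
The functional $\mathcal L$ has norm $2m$ and annihilates Taylor polynomials of degree $2m-1$. Expanding about $\alpha/2$ with the integral remainder,
$$\sum_j6^j|\mathcal Lb_{v,j}|\le2m\,\frac{(7k\alpha/2)^{2m}e^{5k\alpha}}{(2m)!}\le2m\Big(\Big(\frac{7e}{80}\Big)^2e^{1/4}\Big)^m\le2m\,13^{-m}.$$

By (8) and $\binom kj\le k\binom{k-1}{j-1}$, the relative change of each pattern probability is at most
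$$12ck\cdot2m\,13^{-m}=0.6\cdot13^{-m}\le\kappa/5.$$
The total $\ell_1$ change is at most $\frac c3\cdot2m\,13^{-m}\le\kappa/(2k)$.

Finally, either $e^\epsilon-1\ge\kappa/2$ or $\delta\ge\kappa/(2k)$. In the first case, the likelihood ratio between two targets is at most $(1+\kappa/5)/(1-\kappa/5)\le1+\kappa/2\le e^\epsilon$. In the second case, their total variation distance is at most $\delta$. ∎

### C.2 Proof of Theorem 5.2

We show that revenue $\omega W/8$ is attainable. Together with (1) and Lemma 5.1, this proves the theorem.

By Lemma 2.3 and (1), we may assume that a selective rule $J$ has $\mathbb E u_J\ge W/2$. Let $S$ be its range and $s=|S|$. If $\omega(s-1)<3$, then $s<4/\omega$, and a posted price earns $\max_i\bar u_i\ge\mathbb E u_J/s\ge\omega W/8$. So assume $\omega(s-1)\ge3$.

Admit $S$ and run the bit scheme with target $J$. It is $k$-private by Lemma 5.1. Set the reserve score to $1$, and recommend that each advertiser submit its bit as its score. Let $p_i$ be the expectation of $u_i$ given that $i$ wins under these recommendations. The winner pays $p_i$ under both payment rules. Obedience therefore gives each advertiser expected payoff zero after either bit, and revenue equals welfare, which is at least $\omega\,\mathbb E u_J$.

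A score below $1$ earns zero. After any other deviation, advertiser $i$ pays at least $p_i$ when it wins, and it wins on one of these events:

1. its bit is $1$ (it raises its score above $1$);
2. its bit is $0$ (it raises its score above $1$);
3. its bit is $0$ and it wins the tie (it submits the score $1$).

Given $(\theta,J)$, the probability of each event depends only on whether $J=i$. The same holds for winning obediently. Call the probability when $J=i$, divided by the probability when $J\ne i$, the event's *likelihood ratio*. Selectivity gives $\mathbb E[u_i\mid J=i]>\mathbb E[u_i\mid J\ne i]$, so the conditional expectation of $u_i$ on such an event increases with its likelihood ratio.

An obedient target wins with probability at least $\omega$, and a given non-target wins with probability at most $1/(s-1)$. So winning obediently has likelihood ratio at least $\omega(s-1)\ge3$.

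Event 1 has likelihood ratio at most $3$, because component 1 gives everyone the bit $1$.

For events 2 and 3, put $F(z)=1$ and $F(z)=1/(1+z)$ respectively. Components 1 and 2 contribute equally whether or not $J=i$. In the informative component, $q\le1/2$ and $F$ is nonincreasing. There the probability for a non-target is
$$\mathbb E\big[(1-q)F(\xi+\text{Bin}(s-2,q))\big]\ge\tfrac12\,\mathbb E\big[(1-\xi)F(\text{Bin}(s-1,q))\big],$$
and the last expectation is the probability for the target. These two events therefore have likelihood ratio at most $2$.

On each of the three events, the conditional expectation of $u_i$ is thus at most $p_i$. No deviation is profitable. ∎
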